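\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Functional Forms of Undetectable Real-Time Spoofing Attacks in Quantized Sensor Networks: A Sharp Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spoofer who does not know a vector parameter $\theta$ rewrites sensor measurements in real time, so that the data resemble honest data generated by a false parameter $\varphi(\theta)$. The maps $\varphi$ for which this can be done without detection are determined for every regular measurement model and every quantizer. Let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of the Fisher Information Matrix of the imitated data relative to that of the spoofer's measurements. For almost every $\theta$, the smallest Kullback--Leibler divergence between $n$ spoofed and $n$ honest samples is shown to be $(c+o(1))\log n$, where $c=\frac12\sum_i(\sigma_i-1)_+^2$. The constant $c$ is also the exact false alarm exponent at which detection becomes impossible. If every $\sigma_i\le1$, a finite listening period lets the spoofer keep its entire infinite output arbitrarily close to honest data in total variation. Otherwise every real-time attack is eventually exposed with probability one. It follows that any quantizer which loses information in all directions makes every small smooth distortion of the parameter undetectable, however many levels it has.
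\end{abstract}

\section{Introduction}

A spoofing attack replaces the analog signal at a sensor before that signal is quantized. Zhang, Blum, Kaplan and Lu \cite{ZBKL} asked which functional forms of attack do the most damage. They characterized the after-attack distributions under which the attacked data cannot lower the Cram\'er--Rao bound. In their main examples the data depend on the parameter $\theta$ only through $\lambda\theta+\tau$, where $\tau$ is chosen by the attacker.

That analysis takes the after-attack distribution as given. It leaves open whether a device which does not know $\theta$, and which sees the measurements only as they arrive, can produce that distribution. For a linear model with additive noise the device can add an offset. For a general sensing model no such recipe is available. This paper determines which false parameters can be imitated in real time, and exactly how visible the best imitation of any other false parameter is.

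\subsection{System and Adversary Models}

Let $\Theta\subset\R^d$ be compact and convex with nonempty interior. At time $k$ the attacker observes $X_k$, for instance the vector of analog measurements at the attacked sensors. The $X_k$ are independent with common law $P_\theta$, and $\theta\in\Theta$ is unknown. The attacker chooses the message $Y_k$ that reaches the fusion center (FC). It wants the messages to look independent with common law $Q_\theta$.

In the main application the attacker has a twice continuously differentiable \emph{target map} $\varphi$, and $Q_\theta$ is the law of an honestly quantized measurement when the parameter equals $\varphi(\theta)$. An attacker who knows the quantizers can select any message by injecting a point of the corresponding cell. If the quantizers are secret, it can aim at the analog law $Q_\theta=P_{\varphi(\theta)}$. The results of Section~\ref{sec:main} hold for any two families that satisfy the following condition.

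\begin{assumption}\label{as}
The families $P_\theta$ and $Q_\theta$ are defined for $\theta$ in an open set containing $\Theta$. They have positive densities $p_\theta$ and $q_\theta$ on Polish spaces, whose logarithms are twice continuously differentiable in $\theta$. For each family and each compact parameter set, the gradient and Hessian of the log-density are bounded in norm by a function $\kappa$ of the observation, and $\E_\theta e^{t\kappa}$ is bounded on that set for every $t>0$. The map $\theta\mapsto P_\theta$ is one-to-one, and its Fisher Information Matrix (FIM) $J_P(\theta)$ is positive definite.
\end{assumption}

This covers identifiable smooth signal models in Gaussian or logistic noise, Poisson counts, and all finite quantizations of these as imitated data. The FIM $J_Q(\theta)$ of the second family may be singular. Both FIMs are continuous.

\begin{definition}[Causal attack]
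A causal attack with head start $s\ge0$ is a sequence of measurable rules
\[
Y_k=F_k(X_1,\dots,X_{k+s},\omega),\qquad k\ge1,
\]
where the private randomness $\omega$ is independent of the measurements and the rules do not depend on $\theta$. The attack is \emph{memoryless} if each $Y_k$ is drawn from one fixed Markov kernel applied to $X_k$, independently over time.
\end{definition}

The head start is a finite period during which the attacker only listens. No limit is placed on its storage or computation.

\subsection{Performance Metric}

The detectability of an attack is measured by the Kullback--Leibler divergence
\begin{equation}
D_n(\theta)=D\big(\mathrm{Law}_\theta(Y_1,\dots,Y_n)\,\big\|\,Q_\theta^{\otimes n}\big).
\end{equation}
It is nondecreasing in $n$, and its limit $D_\infty(\theta)$ is the divergence between the two infinite sequences.

\begin{definition}[Undetectable target]
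The target is undetectable if, for every $\epsilon>0$, some causal attack satisfies $\sup_{\theta\in\Theta}D_\infty(\theta)\le\epsilon$.
\end{definition}

By Pinsker's inequality, the detection probability of any test then exceeds its false alarm probability by at most $\sqrt{\epsilon/2}$, even if the test sees the whole infinite record.

Let $\sigma_1^2(\theta)\ge\dots\ge\sigma_d^2(\theta)$ be the eigenvalues of $J_P(\theta)^{-1}J_Q(\theta)$, with $\sigma_i\ge0$, and put
\begin{equation}\label{eq:c}
c(\theta)=\frac12\sum_{i=1}^d\big(\sigma_i(\theta)-1\big)_+^2 .
\end{equation}
This function is continuous, and it vanishes exactly where $J_Q\preceq J_P$. For a target map $\varphi$,
\begin{equation}\label{eq:pull}
J_Q(\theta)=\varphi'(\theta)^TJ_{\rm q}(\varphi(\theta))\,\varphi'(\theta),
\end{equation}
where $\varphi'$ is the Jacobian and $J_{\rm q}$ is the FIM of an honestly quantized measurement.

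\subsection{Summary of Results and Main Contributions}

The main result, \emph{Theorem~\ref{th:law}}, is that the best causal attack has
\[
D_n(\theta)=(c(\theta)+o(1))\log n .
\]
One attack achieves this bound at every interior $\theta$, and no attack beats it outside a set of Lebesgue measure zero. The same constant gives a sharp threshold for detection. With false alarm probability $n^{-\alpha}$, an explicit detector catches every causal attack if $\alpha<c(\theta)$. No detector catches the optimal attack if $\alpha>c(\theta)$.

\emph{Theorem~\ref{th:forms}} gives the functional forms. A target is undetectable if and only if $J_Q\preceq J_P$ on $\Theta$. Thus the undetectable target maps are exactly the contractions from the Fisher metric of the analog data to the Fisher metric of the quantized data. For any other target there is an open set of parameters on which, almost everywhere, the spoofed and honest data streams have mutually singular laws.

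Section~\ref{sec:cons} draws the consequences for sensor networks. In \cite{ZBKL}, quantization induces an optimum attack when the attack dimension exceeds a count that grows with the numbers of samples and levels. Here an offset of dimension $d$ suffices, for every finite quantizer that loses information in all directions. Memory is essential: in the linear Gaussian model, a memoryless attacker can realize only affine targets.

\subsection{Related Work}

Undetectable offsets in linear models go back to \cite{LNR}. Divergence was developed as a measure of stealth in \cite{BPG}, where it grows linearly in time and the attacker knows the model. Recent work treats likelihood-based attack design for linear systems \cite{ZH} and the transfer of attacks between trajectories on Lie groups \cite{AA}. In the present problem the attacker must learn the parameter from the same data that it is falsifying. The divergence then grows sublinearly.

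Transforming one statistical model into another without knowing the parameter is the subject of the comparison of experiments \cite{Bl,LC}. The inequality $J_Q\preceq J_P$ is the classical criterion for linear Gaussian experiments \cite{HT}, and hence for the local asymptotic comparison of two finite records that are processed as a whole \cite{LC}. Sample amplification \cite{AGHSV} and the reductions in \cite{LBP} are also of this offline kind. Sequential simulation of an unknown source from its own samples was studied in \cite{MSW}, under different criteria. To our knowledge, neither the law with constant (\ref{eq:c}) nor the classification of causal attacks over an infinite horizon has appeared before.

The closest analogue of the law is the $\frac d2\log n$ redundancy of universal coding \cite{Ri,CB}. We use Rissanen's counting argument \cite{Ri} in one step of the converse. Our detector runs a Robbins--Monro recursion \cite{RM}. The quantity that our attack controls is a barycentric transport cost in the sense of \cite{GRST}, and it is bounded by means of \cite{Bo}.

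\subsection{Notation and Organization}

Logarithms are natural, $x_+=\max(x,0)$, and $|\cdot|$ is the Euclidean norm. We write $|x|_A^2=x^TAx$, and $\|\cdot\|_p$ for the $L^p$ norm. Functions of symmetric matrices act on their eigenvalues. The letter $C$ denotes a finite constant that may change between occurrences and does not depend on $n$, on the block index $j$, or on $\theta$.

Section~\ref{sec:ex} gives an example. Section~\ref{sec:main} proves the main results, and Section~\ref{sec:cons} examines the roles of quantization and memory. Section~\ref{sec:closed} evaluates the law in special cases, and Section~\ref{sec:end} concludes.

\section{Illustrative Example of a Real-Time Spoofing Attack}\label{sec:ex}

Suppose that each radar pulse yields a range reading $X_k\sim\mathcal N(\theta,1)$, and that a repeater wants to display the range $\lambda\theta+\tau$. If $|\lambda|\le1$, it can send $\lambda X_k+\tau$ plus Gaussian noise of variance $1-\lambda^2$. The imitation is then exact.

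If $\lambda>1$, scaling the reading would inflate the noise, and the divergence would grow linearly. A better repeater lets the fresh reading carry one copy of $\theta$ and estimates the rest:
\begin{equation}\label{eq:ex}
Y_k=X_k+\tau+(\lambda-1)\bar X_{k-1}.
\end{equation}
Here $\bar X_{k-1}$ is the mean of the earlier readings and $\bar X_0=0$. The past outputs determine the past readings, so the chain rule gives
\[
D_n(\theta)=\frac{(\lambda-1)^2}{2}\Big(\theta^2+\sum_{k=1}^{n-1}\frac1k\Big).
\]
\emph{Theorem~\ref{th:law}} shows that no repeater can improve the coefficient of $\log n$, even one that hides its internal state by randomization. It also shows that the same formula governs all regular models, where nothing like (\ref{eq:ex}) can be written down.

\section{The Optimality of Causal Spoofing Attacks}\label{sec:main}

Two published results are used.

\begin{fact}[{\cite[Ch.~I, Sec.~5, and Ch.~III]{IH}}]\label{f:mle}
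Under \emph{Assumption~\ref{as}}, the maximum likelihood estimator from $X_1,\dots,X_t$, computed over a compact neighborhood of $\Theta$, has the following properties. Its error multiplied by $\sqrt t$ converges in law to $\mathcal N(0,J_P(\theta)^{-1})$ and has moments of every order that are bounded uniformly in $t$ and $\theta\in\Theta$.
\end{fact}

Project this estimator onto $\Theta$ and round it to a finite $1/t$-net of $\Theta$. The result $\hat\theta_t$ takes finitely many values, has the same limit law at interior points, and satisfies
\begin{equation}\label{eq:mle}
\sup_{\theta\in\Theta}\E_\theta|\hat\theta_t-\theta|^4\le Ct^{-2}.
\end{equation}

\begin{fact}[{\cite[Theorem~1]{Bo}}]\label{f:clt}
Let $u_1,u_2,\dots$ be independent copies of a vector in $\R^d$ with mean zero, identity covariance and finite fourth moment. The quadratic Wasserstein distance between the law of $u_1+\dots+u_j$ and $\mathcal N(0,jI)$ is at most $C_d(\E|u_1|^4)^{1/2}$ for every $j$.
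\end{fact}

We also need some standard likelihood estimates. They are stated for $P$ and hold equally for $Q$.

\begin{lemma}\label{l:lr}
Let $\theta,\vartheta\in\Theta$, $\delta=\theta-\vartheta$ and $a=\sqrt j\,|\delta|$. Put $L=\prod_{l\le j}(p_\theta/p_\vartheta)(X_l)$ and $S=\sum_{l\le j}\nabla\log p_\vartheta(X_l)$.
\begin{enumerate}
\item[(a)] For every real $t$, $\E_\vartheta L^t\le\exp(C_ta^2)$.
\item[(b)] If $a\le2$ and $p\ge2$, then under $P_\vartheta^{\otimes j}$ we have $\|L-1\|_p\le C_pa$ and $\|L-1-\delta^TS\|_p\le C_pa^2$.
\item[(c)] For $0<\eta<1$, $\E_\theta(p_\theta/p_\vartheta)^\eta=1+\frac12\eta(1+\eta)\,\delta^TJ_P(\theta)\delta+O(|\delta|^3)$ uniformly.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $u=\log(p_\theta/p_\vartheta)$. Then $|u|\le\kappa|\delta|$ and $\E_\vartheta e^u=\E_\theta e^{-u}=1$. Part (a) follows from independence and the bound
\[
|e^{tu}-1-t(e^u-1)|\le C_tu^2e^{(|t|+1)|u|}.
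\]
Part (c) follows from
\[
e^{\eta u}-1+\eta(e^{-u}-1)=\tfrac12\eta(1+\eta)u^2+O(|u|^3e^{|u|})
\]
and $u=\delta^T\nabla\log p_\theta+O(\kappa|\delta|^2)$.

For (b), let $L_t$ be the likelihood ratio at $\vartheta+t\delta$, $0\le t\le1$, and let $Z_t=\partial_t\log L_t$. Then $\partial_tL_t=L_tZ_t$ and $\partial_t^2L_t=L_t(Z_t^2+\partial_tZ_t)$. Under the parameter $\vartheta+t\delta$, the variable $Z_t$ is a sum of independent centered terms, so each of its $L^p$ norms is $O(a)$. Also $|\partial_tZ_t|\le|\delta|^2\sum_l\kappa(X_l)$, whose norms are $O(a^2)$. For any $Z$,
\[
\E_\vartheta|L_tZ|^p\le(\E_\vartheta L_t^{2p-1})^{1/2}(\E_{\vartheta+t\delta}|Z|^{2p})^{1/2}.
\]
Now use (a) and Taylor's formula with integral remainder.
\end{IEEEproof}

\subsection{A Block-Coupling Attack}

Define continuous matrix functions on $\Theta$ by
\[
\Sigma=(J_P^{-1/2}J_QJ_P^{-1/2})^{1/2},\qquad M=J_P^{1/2}(\Sigma-I)_+^2J_P^{1/2}.
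\]
Then $c=\frac12\tr(J_P^{-1}M)$.

Suppose the attacker holds an estimate $\vartheta$. It can use a kernel that would be exact if $\vartheta$ were correct. The next lemma chooses this kernel so that the fresh measurements also correct, as far as possible, the first-order effect of the estimation error.

\begin{lemma}\label{l:block}
For each $\vartheta\in\Theta$ and $j\ge1$ there is a Markov kernel $K_{\vartheta,j}$ from $j$ measurements to $j+1$ messages such that, for all $\theta\in\Theta$ and $\delta=\theta-\vartheta$,
\begin{equation}\label{eq:block}
D\big(K_{\vartheta,j}P_\theta^{\otimes j}\,\big\|\,Q_\theta^{\otimes(j+1)}\big)\le\frac j2\,\delta^TM(\vartheta)\delta+C\big(j^{1/2}|\delta|^2+j^{3/2}|\delta|^3\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
All matrices are evaluated at $\vartheta$. Let $\mathbf X\sim P_\vartheta^{\otimes j}$ and $\mathbf Y\sim Q_\vartheta^{\otimes(j+1)}$, and set
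\[
U=J_P^{-1/2}\sum_{l\le j}\nabla\log p_\vartheta(X_l),\qquad
W=J_P^{-1/2}\sum_{l\le j+1}\nabla\log q_\vartheta(Y_l).
\]
Let $\Gamma=I+(\Sigma-I)_+$. Let $Z$ be a sum of $j+1$ independent $\mathcal N(0,\Gamma^2-\Sigma^2)$ vectors, independent of $\mathbf Y$. Both $U$ and $\Gamma^{-1}(W+Z)$ are sums of independent and identically distributed vectors with mean zero, identity covariance and uniformly bounded fourth moments.

The Wasserstein distance between $\mathcal N(0,jI)$ and $\mathcal N(0,(j+1)I)$ is at most $\sqrt d$. By \emph{Fact~\ref{f:clt}} and the gluing of couplings, $\mathbf X$ and $(\mathbf Y,Z)$ can therefore be coupled so that
\[
\E|U-\Gamma^{-1}(W+Z)|^2\le C.
\]
Expectations below refer to this coupling. Since $\E[Z\mid\mathbf Y]=0$,
\begin{equation}\label{eq:bary}
\E[U\mid\mathbf Y]-W=-(I-\Gamma^{-1})W+\xi,\qquad\E|\xi|^2\le C.
\end{equation}
The covariance of $(I-\Gamma^{-1})W$ is $(j+1)(\Sigma-I)_+^2$.

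Let $K_{\vartheta,j}$ be the conditional law of $\mathbf Y$ given $\mathbf X$. Let $L_P(\mathbf X)$ and $L_Q(\mathbf Y)$ be the likelihood ratios of $\theta$ to $\vartheta$. When the true parameter is $\theta$, the output has density $r=\E[L_P\mid\mathbf Y]$ with respect to $Q_\vartheta^{\otimes(j+1)}$. The divergence in (\ref{eq:block}) is thus $\mathcal D=\E[r\log(r/L_Q)]$. Put $a=\sqrt j\,|\delta|$.

If $a>1$, the inequalities of Jensen and Cauchy--Schwarz, with \emph{Lemma~\ref{l:lr}}(a), give
\[
\mathcal D\le\log\E[r^2/L_Q]\le\tfrac12\log\E L_P^4+\tfrac12\log\E L_Q^{-2}\le Ca^2\le Ca^3 .
\]

If $a\le1$, let $\Delta=r-L_Q$. By \emph{Lemma~\ref{l:lr}}, $\|\Delta\|_6\le Ca$, $\|L_Q^{-1}\|_4\le C$ and $\|L_Q^{-1}-1\|_2\le Ca$. For all $x\ge0$,
\[
x\log x-x+1\le\tfrac12(x-1)^2+\tfrac12|x-1|^3 .
\]
Applying this with $x=r/L_Q$ and using H\"older's inequality yields
\[
\mathcal D\le\tfrac12\E[\Delta^2/L_Q]+\tfrac12\E[|\Delta|^3/L_Q^2]\le\tfrac12\E\Delta^2+Ca^3 .
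\]
By \emph{Lemma~\ref{l:lr}}(b), $\Delta$ differs from $\delta^TJ_P^{1/2}(\E[U\mid\mathbf Y]-W)$ by at most $Ca^2$ in $L^2$. Hence (\ref{eq:bary}) gives
\[
\|\Delta\|_2\le\big((j+1)\,\delta^TM\delta\big)^{1/2}+C|\delta|+Ca^2 .
\]
Squaring and using $|\delta|\le a\le1$, we get $\E\Delta^2\le j\,\delta^TM\delta+C(a|\delta|+a^3)$. This proves (\ref{eq:block}).
\end{IEEEproof}

\begin{theorem}\label{th:attack}
There is a causal attack without head start such that $D_n(\theta)\le(c(\theta)+o(1))\log n$ at every interior point of $\Theta$. If $J_Q\preceq J_P$ on $\Theta$, this attack has $\sup_\theta D_\infty(\theta)<\infty$. In that case, for every $s\ge3$, there is also a causal attack with head start $s$ such that
\begin{equation}\label{eq:head}
\sup_{\theta\in\Theta}D_\infty(\theta)\le Cs^{-1/4}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $t_j=j(j+1)/2$, and divide time into blocks $\mathcal B_j=\{t_{j-1}+1,\dots,t_j\}$ of length $j$. On $\mathcal B_1\cup\mathcal B_2$, send independent samples from one fixed member of the family $Q$. Their divergence is bounded. For $j\ge2$, put $\vartheta_j=\hat\theta_{t_{j-1}}$. Apply $K_{\vartheta_j,j}$ to the measurements in $\mathcal B_j$, using fresh randomness, and send the result during $\mathcal B_{j+1}$. This attack is causal.

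The estimate $\vartheta_j$ and all messages sent before $\mathcal B_{j+1}$ depend only on $X_1,\dots,X_{t_{j-1}}$ and on earlier randomness. They are jointly independent of the measurements in $\mathcal B_j$. By the chain rule and the convexity of divergence, block $\mathcal B_{j+1}$ adds to $D_n$ at most the expectation of the right side of (\ref{eq:block}), with $\delta=\delta_j=\theta-\vartheta_j$. By (\ref{eq:mle}), that expectation is at most
\begin{equation}\label{eq:inc}
\frac j2\,\E_\theta\big[\delta_j^TM(\vartheta_j)\delta_j\big]+Cj^{-3/2}.
\end{equation}
At an interior point, asymptotic normality, (\ref{eq:mle}) and the continuity of $M$ give
\[
t_{j-1}\,\E_\theta\big[\delta_j^TM(\vartheta_j)\delta_j\big]\to\tr(J_P^{-1}M)=2c(\theta).
\]
So (\ref{eq:inc}) equals $(2c(\theta)+o(1))/j$. Summing over $j\le\sqrt{2n}+1$ proves the first claim.

If $J_Q\preceq J_P$ on $\Theta$, then $M=0$ and (\ref{eq:inc}) is summable uniformly in $\theta$. Given a head start $s$, let $j_0$ be the largest index with $t_{j_0}\le s$, and begin the output with the messages of block $\mathcal B_{j_0+1}$. Then $D_\infty\le C\sum_{j\ge j_0}j^{-3/2}\le Cs^{-1/4}$.
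\end{IEEEproof}

\subsection{A Detector for All Causal Attacks}\label{sec:det}

Messages produced from $k+s$ measurements cannot locate $\theta$ better than those measurements do. If some $\sigma_i>1$, a running estimate computed from spoofed messages must therefore fluctuate more than it would on honest data. The detector measures this excess over all time scales. To obtain the sharp constant, it uses a recursion with gain $\sigma_i/k$ in place of the efficient gain $1/k$.

Fix an interior point $\theta_0$ with $c(\theta_0)>0$, and a number $0<\eta<1/20$. Change coordinates linearly so that $J_P(\theta_0)=I$ and $J_Q(\theta_0)=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$. In this subsection the $\sigma_i$ are evaluated at $\theta_0$, and $d_+$ is the number of them that exceed one. Put
\[
\Lambda=\mathrm{diag}(\sigma_1,\dots,\sigma_{d_+}),\qquad B=I-\Lambda^{-1}.
\]
Then
\begin{equation}\label{eq:cid}
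\tfrac12\tr(B\Lambda^2)-\tfrac12\tr(B\Lambda)=c(\theta_0).
\end{equation}

The functions $\sigma_i^{-1}\partial_i\log q_{\theta_0}$, $i\le d_+$, are centered and orthonormal under $Q_{\theta_0}$. Truncating them at a high level gives a bounded statistic $T$ with values in $\R^{d_+}$. Write $\mu(\theta)$ for its mean under $Q_\theta$. By continuity and \emph{Lemma~\ref{l:lr}}(c), we can choose the truncation level, and then an arbitrarily small open cube $\mathcal U\subset\Theta$ around $\theta_0$, so that on the closure of $\mathcal U$
\begin{equation}\label{eq:local}
\mathrm{Cov}_{Q_\theta}(T)\preceq(1+\eta)I,\qquad\partial_i\mu_i(\theta)\ge(1-\eta)\sigma_i ,
\end{equation}
and so that any two points $\theta,\vartheta$ of that closure satisfy
\begin{equation}\label{eq:renyi}
\E_\theta(p_\theta/p_\vartheta)^\eta\le\exp\big(\tfrac12\eta(1+\eta)(1+2\eta)|\theta-\vartheta|^2\big).
\end{equation}

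Let $n$ be large and $m=\lceil\log^2n\rceil$. For a point $g$ of the lattice $m^{-1/2}\mathbb Z^{d_+}$, define
\begin{equation}\label{eq:rec}
\zeta_m=g,\qquad\zeta_k=\zeta_{k-1}+\frac1k\Lambda\big(T(Y_k)-\zeta_{k-1}\big),\quad m<k\le n,
\end{equation}
and
\[
V(\bar\mu,g)=\sum_{k=m}^{n-1}|\zeta_k-\bar\mu|_B^2 .
\]
The detector takes a reference vector $\bar\mu$ and rounds it to a nearest lattice point $g$. It raises the alarm $\mathcal A_n(\bar\mu)$ if
\begin{equation}\label{eq:alarm}
V(\bar\mu,g)\ge(1-13\eta)\tr(B\Lambda^2)\log n .
\end{equation}
Call the reference \emph{accurate} if $|\bar\mu-\mu(\theta)|\le n^{-1/2}$.

\begin{theorem}\label{th:det}
Given $\epsilon>0$, the following hold when $\eta$ is small enough.
\begin{enumerate}
\item[(a)] For all large $n$ and all $\theta\in\mathcal U$, the $Q_\theta^{\otimes n}$-probability that some accurate reference raises the alarm is at most $n^{-c(\theta_0)+\epsilon}$.
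\item[(b)] Fix any causal attack with any finite head start. For almost every $\theta\in\mathcal U$, with probability one, every accurate reference raises the alarm at all sufficiently large $n$ that are powers of two.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Call $g$ \emph{admissible} if $|g-\mu(\theta)|\le2\sqrt{d/m}$. There are at most $C$ admissible points, and every accurate reference rounds to one of them. For an accurate reference, Minkowski's inequality gives
\[
\big|V(\bar\mu,g)^{1/2}-V(\mu(\theta),g)^{1/2}\big|\le1 .
\]
It therefore suffices to study $V=V(\mu(\theta),g)$ for admissible $g$. For (a) we bound the probability that $V\ge(1-14\eta)\tr(B\Lambda^2)\log n$. For (b) we show that $V\ge(1-12\eta)\tr(B\Lambda^2)\log n$. Throughout, $e_k=\zeta_k-\mu(\theta)$ and $z_k=T(Y_k)-\mu(\theta)$, so that
\[
e_k=e_{k-1}+k^{-1}\Lambda(z_k-e_{k-1}),\qquad m|e_m|^2\le4d .
\]

\emph{Proof of (a).} On honest data the $z_k$ are independent, centered and bounded. By (\ref{eq:local}), we can choose $\rho>0$ such that
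\begin{equation}\label{eq:mgf}
\E e^{u^Tz_k}\le e^{(1+2\eta)|u|^2/2}\quad\text{for }|u|\le\rho .
\end{equation}
Decrease $\rho$ so that also $|z_k-e|_{B\Lambda}^2\le|z_k|_{B\Lambda}^2+\eta$ whenever $|e|\le\rho$. Let $\mathcal E$ be the event that
\[
\max_{m\le k\le n}|e_k|\le\rho\quad\text{and}\quad\sum_{k=m+1}^n\frac{|z_k|_{B\Lambda}^2}{k}\le(1+2\eta)\tr(B\Lambda)\log n .
\]
For $m>\sigma_1$, each coordinate of $e_k$ is a convex combination of the corresponding coordinates of $e_m,z_{m+1},\dots,z_k$. The weight of each $z_l$ is at most $\sigma_1/m$. Hoeffding's inequality, applied to these combinations and to the sum above, gives $\Pr(\mathcal E^c)\le Cne^{-m/C}$. This is smaller than every negative power of $n$ for large $n$.

Let $u_k=Be_{k-1}$ if $|e_{k-1}|\le\rho$, and $u_k=0$ otherwise. By (\ref{eq:mgf}),
\[
G=\sum_{k=m+1}^n\Big(u_k^Tz_k-\frac{1+2\eta}{2}|u_k|^2\Big)\quad\text{satisfies}\quad\E e^G\le1 .
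\]
We now bound $G$ from below on $\mathcal E$. In one coordinate, with gain $\sigma$ and $b=1-1/\sigma$, the recursion gives
\[
ke_k^2-(k-1)e_{k-1}^2=(1-2\sigma)e_{k-1}^2+2\sigma e_{k-1}z_k+\frac{\sigma^2}{k}(z_k-e_{k-1})^2 .
\]
Sum over $m<k\le n$, discard $ne_n^2\ge0$, and multiply by $b/(2\sigma)$. Since $(2\sigma-1)/\sigma-b=1$, we obtain
\[
\sum_k\Big(be_{k-1}z_k-\frac{b^2}2e_{k-1}^2\Big)\ge\frac b2\sum_ke_{k-1}^2-\frac{b\sigma}2\sum_k\frac{(z_k-e_{k-1})^2}{k}-C .
\]
Add the coordinates and use $B^2\preceq B$. On $\mathcal E$ this gives
\[
G\ge\big(\tfrac12-\eta\big)V-\tfrac12\big((1+2\eta)\tr(B\Lambda)+\eta\big)\log n-C .
\]
If in addition $V\ge(1-14\eta)\tr(B\Lambda^2)\log n$, then (\ref{eq:cid}) gives $G\ge(c(\theta_0)-C_0\eta)\log n-C$. Here $C_0$ depends only on the $\sigma_i$. Markov's inequality for $e^G$ and a union bound over admissible $g$ prove (a), provided $C_0\eta<\epsilon$.

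\emph{Proof of (b).} Fix $i\le d_+$ and all coordinates of $\theta$ except $t=\theta_i$, which ranges over an interval $\mathcal I$. Write $p_t$ and $\Pr_t$ for the corresponding density and probability. Fix also the coordinate $g_i$. Only $O(\sqrt m)$ values of $g_i$ can be admissible for some parameter.

Project the $i$th coordinate of $\zeta_k$ onto the range of $t\mapsto\mu_i(\theta)$ on the closure of $\mathcal I$. Then apply the inverse of this increasing map, and call the result $\tilde t_k$. By (\ref{eq:local}),
\begin{equation}\label{eq:inv}
|e_{k,i}|\ge(1-\eta)\sigma_i\,|\tilde t_k-t| .
\end{equation}
Let $s$ be the head start, and set $\tilde t_k=\tilde t_m$ for $-s\le k<m$. Note that $\tilde t_m$ is not random. Each $\tilde t_k$ is a function of $\omega$ and $X_1,\dots,X_{k+s}$, and this function does not involve $t$.

Define a law $\widetilde\Pr$ by drawing $\omega$ as before and then drawing $X_{k+s+1}$ from $p_{\tilde t_k}$, successively for $k=-s,\dots,n-1$. This law does not depend on $t$, and
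\[
R=\log\frac{d\Pr_t}{d\widetilde\Pr}=\sum_{k=-s}^{n-1}\log\frac{p_t}{p_{\tilde t_k}}(X_{k+s+1}).
\]

We first show that $R$ is large for most $t$, following \cite{Ri}. Let $\mathcal F_t$ be the event that the $i$th coordinate of $\hat\theta_n$ is within $n^{-1/2+\eta}$ of $t$. By (\ref{eq:mle}), $\Pr_t(\mathcal F_t^c)\le Cn^{-4\eta}$. A change of measure and Tonelli's theorem give
\begin{equation}\label{eq:ris}
\int_{\mathcal I}\Pr\nolimits_t\big(\mathcal F_t,\ R\le(\tfrac12-2\eta)\log n\big)\,dt\le n^{1/2-2\eta}\int_{\mathcal I}\widetilde\Pr(\mathcal F_t)\,dt\le2n^{-\eta}.
\end{equation}

Next we bound $R$ from above by the accumulated squared error $\Psi=\sum_{k=-s}^{n-1}(\tilde t_k-t)^2$. By (\ref{eq:renyi}) and successive conditioning, $\exp\big(\eta R-\frac12\eta(1+\eta)(1+2\eta)\Psi\big)$ has mean at most one under $\Pr_t$. Hence
\begin{equation}\label{eq:sup}
\Pr\nolimits_t\big(R\ge\tfrac12(1+\eta)(1+2\eta)\Psi+\eta\log n\big)\le n^{-\eta^2}.
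\end{equation}
Outside $\mathcal F_t^c$ and the events in (\ref{eq:ris}) and (\ref{eq:sup}),
\[
\Psi\ge\frac{1-6\eta}{(1+\eta)(1+2\eta)}\log n\ge(1-9\eta)\log n .
\]
For admissible $g$, the terms of $\Psi$ with $k<m$ add up to at most $(m+s)C/m$, which is bounded. So (\ref{eq:inv}) gives, for large $n$,
\[
\sum_{k=m}^{n-1}e_{k,i}^2\ge(1-12\eta)\sigma_i^2\log n .
\]

Sum (\ref{eq:ris}) over the $O(\sqrt m)$ values of $g_i$, and sum (\ref{eq:sup}) over the admissible ones. Then integrate over the remaining coordinates of $\theta$ and take a union over $i\le d_+$. We conclude that
\[
\int_{\mathcal U}\Pr\nolimits_\theta\big(V<(1-12\eta)\tr(B\Lambda^2)\log n\text{ for some admissible }g\big)\,d\theta\le Cn^{-\eta^2}.
\]
The right side is summable over powers of two. Tonelli's theorem and the Borel--Cantelli lemma complete the proof.
\end{IEEEproof}

The detector is tuned to the target and to the neighborhood $\mathcal U$, but it uses nothing about the attack. It also does not need the exact value of $\theta$. The FC can take $\bar\mu$ to be the average of $T$ over $nm$ messages. On honest data, Hoeffding's inequality shows that this reference is accurate except with probability $Ce^{-m/C}$. An attacker must then either trigger the alarm or let the FC's average miss the intended value by more than $n^{-1/2}$.

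\subsection{The Logarithmic Law and the Undetectable Targets}

\begin{theorem}[Logarithmic law]\label{th:law}
Let \emph{Assumption~\ref{as}} hold.
\begin{enumerate}
\item[(a)] For every causal attack with any finite head start, and for almost every $\theta\in\Theta$,
\[
\liminf_{n\to\infty}\frac{D_n(\theta)}{\log n}\ge\frac12\sum_{i=1}^d(\sigma_i(\theta)-1)_+^2=c(\theta).
\]
At almost every $\theta$ and for every $\alpha<c(\theta)$, tests with false alarm probability at most $n^{-\alpha}$ detect the attack with probability tending to one. The tests can be chosen independently of the attack.
\item[(b)] For the attack of \emph{Theorem~\ref{th:attack}} and almost every $\theta$, $D_n(\theta)/\log n\to c(\theta)$. If $\alpha>c(\theta)$, every sequence of tests with false alarm probability at most $n^{-\alpha}$ detects this attack with probability tending to zero.
\end{enumerate}
\end{theorem}

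\begin{IEEEproof}
Part (a) is trivial where $c=0$, and the boundary of $\Theta$ has measure zero. For each rational $\epsilon>0$, cover the interior points with $c>0$ by countably many cubes $\mathcal U$ from \emph{Theorem~\ref{th:det}}. Choose them so small that $c$ varies by at most $\epsilon$ on each. Let $n'$ be the largest power of two not exceeding $n$, and let $\mathcal A=\mathcal A_{n'}(\mu(\theta))$. For almost every $\theta$ with $c(\theta)>0$, and for large $n$,
\begin{equation}\label{eq:test}
Q_\theta^{\otimes n}(\mathcal A)\le(n')^{-c(\theta)+2\epsilon},\qquad\Pr\nolimits_\theta(\mathcal A)\to1 .
\end{equation}
The data processing inequality gives $D_n\ge\Pr_\theta(\mathcal A)\log(1/Q_\theta^{\otimes n}(\mathcal A))-\log2$. Letting $\epsilon\to0$ proves (a).

The first claim of (b) follows from (a) and \emph{Theorem~\ref{th:attack}}. For the second, let $\ell_n$ be the log-likelihood ratio of the spoofed messages to honest ones. When $c(\theta)>0$, (\ref{eq:test}) gives
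\[
\Pr\nolimits_\theta\big(\ell_n\le(c(\theta)-3\epsilon)\log n\big)\le\Pr\nolimits_\theta(\mathcal A^c)+n^{c(\theta)-3\epsilon}Q_\theta^{\otimes n}(\mathcal A)\to0 .
\]
The negative part of a log-likelihood ratio has mean at most one. Hence the negative part of $\ell_n/\log n-c(\theta)$ tends to zero in mean, and this also holds when $c(\theta)=0$. Since $\E_\theta\ell_n/\log n\to c(\theta)$, it follows that $\ell_n/\log n\to c(\theta)$ in probability.

Now take $c(\theta)<\alpha'<\alpha$. A test with false alarm probability at most $n^{-\alpha}$ detects the attack with probability at most $\Pr_\theta(\ell_n>\alpha'\log n)+n^{\alpha'-\alpha}$, which tends to zero.
\end{IEEEproof}

\begin{theorem}[Functional forms]\label{th:forms}
Under \emph{Assumption~\ref{as}}, the following are equivalent.
\begin{enumerate}
\item[(i)] $J_Q(\theta)\preceq J_P(\theta)$ for all $\theta\in\Theta$.
\item[(ii)] The target is undetectable.
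\item[(iii)] There is a causal attack whose infinite output has, for almost every $\theta$, a law that is not singular with respect to $Q_\theta^{\otimes\infty}$.
\end{enumerate}
Moreover, for every causal attack these two laws are mutually singular at almost every $\theta$ with $c(\theta)>0$.
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:head}), (i) implies (ii). Finite divergence implies absolute continuity, so (ii) implies (iii).

Suppose $c(\theta)>0$, and take $2\epsilon<c(\theta)$ in (\ref{eq:test}). The false alarm probabilities are summable over powers of two. Honest data therefore raise only finitely many of these alarms, almost surely. By \emph{Theorem~\ref{th:det}}(b), spoofed data raise all but finitely many, for almost every such $\theta$. This proves singularity. If (i) fails, continuity shows that $c>0$ on a set of positive measure, so (iii) fails.
\end{IEEEproof}

\section{The Roles of Quantization and Memory}\label{sec:cons}

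In this section $P_\theta$ is the law of the analog measurement vector at the attacked sensors, and $J=J_P$.

\subsection{Secret Quantizers and Quantization-Induced Attacks}

The attacker in \cite{ZBKL} does not know the quantizers. The first corollary describes what such an attacker can guarantee.

\begin{corollary}\label{c:secret}
If
\begin{equation}\label{eq:short}
\varphi'(\theta)^TJ(\varphi(\theta))\,\varphi'(\theta)\preceq J(\theta)\quad\text{for all }\theta\in\Theta,
\end{equation}
then $\varphi$ is undetectable for all quantizers simultaneously, by attacks that do not use the quantizers. If (\ref{eq:short}) fails, there are finite threshold quantizers at the individual sensors for which $\varphi$ is not undetectable, even if they are disclosed to the attacker.
\end{corollary}

\begin{IEEEproof}
Under (\ref{eq:short}), apply \emph{Theorem~\ref{th:forms}} with $Q_\theta=P_{\varphi(\theta)}$. Quantization cannot increase divergence.

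Suppose instead that (\ref{eq:short}) fails at $\theta_0$. Quantize each coordinate on successively finer and wider dyadic grids. The quantized score is the conditional expectation of the analog score. By martingale convergence, $J_{\rm q}(\varphi(\theta_0))\to J(\varphi(\theta_0))$. For a fine enough grid, (\ref{eq:pull}) violates condition (i) of \emph{Theorem~\ref{th:forms}}.
\end{IEEEproof}

\begin{corollary}\label{c:induced}
Fix a finite quantizer known to the attacker. Suppose that, for all $\theta\in\Theta$ and $v\ne0$, the score $v^T\nabla\log p_\theta(X)$ is not almost surely a function of the quantizer output. Then there is $\epsilon>0$ such that every target map with
\[
\sup_{\theta\in\Theta}\big(|\varphi(\theta)-\theta|+\|\varphi'(\theta)-I\|\big)\le\epsilon
\]
is undetectable. In particular, all small offsets $\theta+\tau$ are undetectable. Without quantization, all small offsets are undetectable only if $J$ is constant on $\Theta$.
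\end{corollary}

\begin{IEEEproof}
The quantity $v^T(J-J_{\rm q})v$ is the mean conditional variance of the score given the quantizer output. So $J-J_{\rm q}$ is positive definite on $\Theta$. By compactness and continuity, (\ref{eq:pull}) is dominated by $J(\theta)$ when $\epsilon$ is small.

Without quantization, \emph{Theorem~\ref{th:forms}} requires $J(\theta+\tau)\preceq J(\theta)$ for all small $\tau$. Exchanging the two points shows that $J$ is locally constant in the interior of $\Theta$. Hence $J$ is constant on $\Theta$.
\end{IEEEproof}

The hypothesis holds for every finite quantizer when the directional scores have no atoms, as for signals in Gaussian noise. The offsets in \emph{Corollary~\ref{c:induced}} have the form shown to be optimum in \cite[Corollary~1]{ZBKL}. They can thus be realized by an attacker who does not know $\theta$, even if the model has no translation symmetry. The resulting guarantee is stronger than a Cram\'er--Rao bound. Two pairs $(\theta,\tau)$ with the same sum produce infinite data streams whose laws can be made arbitrarily close in total variation.

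\subsection{Memoryless Attacks}

A memoryless attack has $D_n=nD_1$, so it is either exact or detectable at a linear rate. Exactness is a rigid requirement. The following proposition is a variant of the comparison theorem of \cite{HT} in which the target is not assumed linear.

\begin{proposition}\label{p:mem}
Let $X\sim\mathcal N(H\theta,N_0)$, where $H$ has full column rank and $N_0$ is positive definite, and let $Q_\theta=P_{\varphi(\theta)}$. A memoryless attack with $D_1=0$ on $\Theta$ exists if and only if $\varphi(\theta)=A\theta+\tau$ on $\Theta$ and $A^TJA\preceq J$.
\end{proposition}

\begin{IEEEproof}
Suppose such an attack exists. Fix $\theta_0\in\Theta$, let $L_\theta=p_\theta/p_{\theta_0}$, and put $S(Y)=H^TN_0^{-1}Y$. Exactness gives, for some constants $b(\theta)$,
\[
\E_{\theta_0}[L_\theta(X)\mid Y]=\exp\big((\varphi(\theta)-\varphi(\theta_0))^TS(Y)+b(\theta)\big).
\]
If $\bar\theta$ is the midpoint of $\theta_1$ and $\theta_2$, then $L_{\bar\theta}$ is a constant multiple of $(L_{\theta_1}L_{\theta_2})^{1/2}$. By the conditional Cauchy--Schwarz inequality,
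\[
\big(\varphi(\bar\theta)-\tfrac12\varphi(\theta_1)-\tfrac12\varphi(\theta_2)\big)^TS(Y)
\]
is almost surely bounded above by a constant. Since $S(Y)$ is a nondegenerate Gaussian vector, the coefficient vanishes. By continuity, $\varphi$ is affine. Data processing for the divergence between two parameter values gives $A^TJA\preceq J$.

Conversely, this inequality is equivalent to $AJ^{-1}A^T\preceq J^{-1}$. Write $X=H\hat x+\nu$, where $\hat x\sim\mathcal N(\theta,J^{-1})$ is the weighted least squares estimate. The residual $\nu$ is independent of $\hat x$, and its law does not depend on $\theta$. Replace $\hat x$ by $A\hat x+\tau$ plus independent Gaussian noise of covariance $J^{-1}-AJ^{-1}A^T$.
\end{IEEEproof}

\subsection{Discussion}

In the linear Gaussian model, the affine attacks of \cite{ZBKL,LNR} and their matrix versions are all that a memoryless device can do exactly. Memory enlarges this finite-dimensional class to all smooth contractions.

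At the other extreme, an attacker who sees all $n$ measurements before sending anything can sample from $Q_{\hat\theta_n}^{\otimes n}$. By convexity, \emph{Lemma~\ref{l:lr}}(a) and (\ref{eq:mle}), its divergence is bounded in $n$ for every target. The term $c(\theta)\log n$ is therefore exactly the cost of operating in real time.

The exceptional set in \emph{Theorem~\ref{th:law}} cannot be removed. An attacker who guesses a value $\theta_1$ and samples from $Q_{\theta_1}$ is perfect when the guess is right.

\section{Closed-Form Examples}\label{sec:closed}

\subsection{One-Bit Sensors in Gaussian Noise}

Let $X_k\sim\mathcal N(\theta,1)$, and let the sensor report the sign of its input. With $\Phi$ the standard normal distribution function,
\[
J_{\rm q}(u)=\frac{\Phi'(u)^2}{\Phi(u)\Phi(-u)}\le\frac2\pi ,
\]
with equality at $u=0$. Every target with $|\varphi'|\le\sqrt{\pi/2}$ is undetectable, whereas analog data require $|\varphi'|\le1$. For $\varphi(\theta)=2\theta$ near $\theta=0$, the constant is
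\[
c\approx\tfrac12\big(2\sqrt{2/\pi}-1\big)^2\approx0.177,
\]
compared with $c=1/2$ for analog data.

\subsection{Photon-Counting Sensors}

For unquantized Poisson counts of mean $\theta$, $J(\theta)=1/\theta$. A positive target is undetectable exactly when $\sqrt{\varphi(\theta)}$ is a $1$-Lipschitz function of $\sqrt\theta$. Adding a constant $\tau>0$ to the intensity is undetectable. Subtracting it, with $\tau<\min\Theta$, has
\[
c(\theta)=\tfrac12\Big(\sqrt{\theta/(\theta-\tau)}-1\Big)^2 .
\]

\subsection{Imitating Several Sensors With One}

Suppose an attacker with one sensor must imitate $r$ independent sensors of the same type, so that $Q_\theta=P_\theta^{\otimes r}$. Then every $\sigma_i$ equals $\sqrt r$, and
\[
c=\frac d2\big(\sqrt r-1\big)^2
\]
for every model that satisfies \emph{Assumption~\ref{as}}. This is the exact logarithmic cost of a real-time version of sample amplification \cite{AGHSV}.

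\section{Conclusion}\label{sec:end}

For regular models, the relative eigenvalues of two FIMs determine what a real-time spoofer can do without knowing the parameter. Targets that contract Fisher information can be imitated forever after a finite listening period. For every other target the optimal divergence is $\frac12\sum_i(\sigma_i-1)_+^2\log n$ to leading order, and the same constant is the sharp false alarm exponent. Quantization lowers the $\sigma_i$, and this creates undetectable attacks in models where analog data would expose them.

The results concern a fixed parameter and independent, identically distributed measurement vectors. They do not address the cost of computing the couplings used by the attack. Time-varying parameters and attackers with bounded storage remain open.

\end{document}
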